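\documentclass[reqno]{amsart}
\usepackage{amssymb}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Real}{\mathbb R}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\centerline{\textsc{\large A short proof of entropy convergence in max domains}}
\centerline{\textsc{\large of attraction for log-concave distribution functions}}
\vspace{0.4in}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} We give a short, self-contained proof of the entropy limit theorem of Ravi and Saeb for linearly normalized maxima. Let $F$ be an absolutely continuous, log-concave distribution function in the max domain of attraction of a max stable law; every nonincreasing density gives a log-concave $F$. The Shannon entropy of the normalized maximum converges to that of the limit law provided it is finite for one sample size. This proviso is automatic for bounded densities and cannot be omitted for unbounded ones. The relative entropy then tends to zero as well, if the usual centering is used in the Fr\'echet and Weibull cases and the left extremity of $F$ is positive in the Fr\'echet case. The proof writes every normalized maximum as a convex function of one exponential random variable and applies dominated convergence. It also covers the $k$-th upper extremes.

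\vspace{0.2in}\noindent{\bf Keywords:} Shannon entropy, Relative entropy, Max stable laws, Log-concavity, Quantile function, Extreme order statistics.

\vspace{0.2in}\noindent{\bf MSC 2020 classification:} 60G70, 94A17

\section{Introduction, Definitions and Preliminary Lemmata}

Let $X_1,X_2,\ldots$ be independent random variables (rvs) with the same distribution function (df) $F$, and put $M_n=\max(X_1,\ldots,X_n)$. We write $F\in\D(G)$ when there are constants $a_n>0$ and $b_n\in\Real$ such that
\begin{equation}\label{dom}
\lim_{n\to\infty}F^n(a_nx+b_n)=G(x),\qquad x\in\Real,
\end{equation}
where $G$ is one of the three max stable laws, with $\alpha>0$:
\[
\begin{array}{lll}
\text{Fr\'echet:}&\Phi_\alpha(x)=\exp(-x^{-\alpha}),&x>0;\\
\text{Weibull:}&\Psi_\alpha(x)=\exp(-|x|^{\alpha}),&x<0;\\
\text{Gumbel:}&\Lambda(x)=\exp(-e^{-x}),&x\in\Real.
\end{array}
\]
Up to location and scale there are no other nondegenerate limits (see Resnick, 1987). We denote the probability density functions (pdfs) of $F$, $G$ and $(M_n-b_n)/a_n$ by $f$, $g$ and $g_n$. If $X_{n-k+1:n}$ is the $k$-th largest of $X_1,\ldots,X_n$, then $g_{k:n}$ denotes the pdf of $(X_{n-k+1:n}-b_n)/a_n$. For fixed $k$, the limit law of this rv has pdf
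\[
g^{(k)}=g\,\frac{(-\log G)^{k-1}}{(k-1)!}.
\]

Barron (1986) proved that the central limit theorem holds in relative entropy as soon as the relative entropy is finite for one sample size. For maxima, Ravi and Saeb (2014, Theorem 2.2) stated that the entropy converges and the relative entropy tends to zero when $f$ is nonincreasing. They treat the three laws separately, through the von Mises conditions and local uniform convergence of densities, and they pass from compact intervals to the whole line by an interchange of limits for which no tail estimate is given. Saeb (2023) returned to entropy convergence, assuming that the entropy of $f$ exists; we rely here on the account in Saeb (2024), which applies the same method to $k$-th extremes. That method cuts the integral into four ranges and uses, in addition, Karamata's representation and inequalities of de Haan and Resnick (1982). Johnson (2024) proved convergence in relative entropy to the Gumbel law under conditions on a von Mises representation of $F$.

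The proof given here needs neither von Mises conditions nor theorems on the convergence of densities or moments. Its starting point is that the normalized maximum is a \emph{convex} function of an exponential rv. Convexity turns \eqref{dom} into convergence of derivatives, and one dyadic estimate supplies a dominating function. This gives entropy convergence for the three laws at once, and each law takes a few more lines for the relative entropy. Two conditions that are absent from the printed statement of Ravi and Saeb appear in ours: the centering constants used in their proof and, when $f$ is unbounded, finiteness of one entropy. Appendix \ref{app} shows that the statement is false if either is omitted.

The individual tools are familiar. Quantile representations are standard in extreme value theory (de Haan and Ferreira, 2006; Bobbia et al., 2021), and Ebrahimi et al.\ (2004) used them for entropies of order statistics. Formula \eqref{ent} below is Johnson's expression for the entropy through his max-score $\log(f/F)$, written on the quantile scale. The convergence of derivatives in Lemma \ref{convex} is the argument behind the monotone density theorem, and Lemma \ref{dyadic} is a crude form of Potter's bounds (for both, see Bingham et al., 1987). We prove what we use.

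\subsection{Some definitions and preliminary results}

\begin{defn}
The entropy of a pdf $p$ and its relative entropy with respect to $g$ are
\[
H(p)=-\int_{\{p>0\}}p\log p,\qquad D(p\|g)=\int_{\{p>0\}}p\log\frac pg .
\]
We call $H(p)$ finite if its integral converges absolutely.
\end{defn}

\begin{defn}
Let $l(F)=\inf\{x:F(x)>0\}$ and $r(F)=\sup\{x:F(x)<1\}$. The df $F$ is log-concave if $\log F$ is concave on $(l(F),\infty)$.
\end{defn}

If $f$ is nonincreasing on $(l(F),\infty)$, then $F$ is concave there, hence log-concave.

Throughout, $T$ is a standard exponential rv, $h^-=\max(-h,0)$, and derivatives of convex functions are right derivatives. The letter $C$ stands for constants that do not depend on $n$ or $t$. For $s,t>0$ put
\[
Q(s)=F^{-1}(e^{-s}),\qquad y_n(t)=\frac{Q(t/n)-b_n}{a_n},\qquad y(t)=G^{-1}(e^{-t}),
\]
and let $v_n=-y_n'$ and $v=-y'$. Then $v(t)=ct^{-q}$, with $c$ and $q$ as follows.
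\[
\begin{array}{c|c|c|c|c}
G&-\log g(x)&y(t)&c&q\\ \hline
\Phi_\alpha&x^{-\alpha}+(\alpha+1)\log x-\log\alpha&t^{-1/\alpha}&1/\alpha&1+1/\alpha\\
\Psi_\alpha&|x|^{\alpha}-(\alpha-1)\log|x|-\log\alpha&-t^{1/\alpha}&1/\alpha&1-1/\alpha\\
\Lambda&e^{-x}+x&-\log t&1&1
\end{array}
\]

\begin{lem}\label{convex}
Let $F$ be absolutely continuous and log-concave, and let \eqref{dom} hold. Then $Q$ and $y_n$ are convex and strictly decreasing, and $y_n(t)\to y(t)$ and $v_n(t)\to v(t)$ for every $t>0$. The rvs $y_n(T)$ and $y(T)$ have pdfs $g_n$ and $g$, and
\begin{equation}\label{ent}
H(g_n)=1+E\log v_n(T),\qquad H(g)=1+E\log v(T).
\end{equation}
\end{lem}

\begin{proof}
The function $-\log F$ is convex and nonincreasing, and it maps $(l(F),r(F))$ onto $(0,\infty)$. So it is strictly decreasing on that interval, and its inverse $Q$ is convex and strictly decreasing. The same then holds for $y_n$. By definition,
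\[
F^n(a_ny_n(t)+b_n)=e^{-t}=P(T\ge t).
\]
Hence $y_n(T)$ has pdf $g_n$, and differentiation gives $-\log g_n(y_n(t))=t+\log v_n(t)$ for almost all $t$. The same argument applies to $y$ and $g$, and taking expectations gives \eqref{ent}.

If $x<y(t)<x'$, then $G(x)<e^{-t}<G(x')$, so \eqref{dom} forces $x<y_n(t)<x'$ for large $n$. Thus $y_n\to y$. Finally, for $0<\epsilon<t$, convexity gives
\[
\frac{y_n(t)-y_n(t+\epsilon)}{\epsilon}\le v_n(t)\le\frac{y_n(t-\epsilon)-y_n(t)}{\epsilon}.
\]
Let $n\to\infty$ and then $\epsilon\to0$.
\end{proof}

\begin{lem}\label{dyadic}
Let $h:(0,\infty)\to\Real$ be nonincreasing. Suppose that, for some constants $c_n$, $A$ and $B\geq0$, the functions $u_n(t)=h(t/n)-c_n$ converge to $A-B\log t$ for every $t>0$. Then
\[
|u_n(t)|\le C+(B+\tfrac12)|\log t|+h^-(t/n),\qquad n\ge1,\ t>0.
\]
\end{lem}

\begin{proof}
The decrease of $h$ over $[2^{-j},2^{1-j}]$ equals $u_{2^j}(1)-u_{2^j}(2)$, which tends to $B\log2$. So it is at most $(B+\frac12)\log 2$ for all but finitely many $j\ge1$. An interval $[s,s']\subset(0,1]$ is covered by at most $2+\log_2(s'/s)$ of these intervals, and therefore
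\[
0\le h(s)-h(s')\le C+(B+\tfrac12)\log(s'/s).
\]
Since $u_n(1)$ is bounded and $u_n(t)-u_n(1)=h(t/n)-h(1/n)$, we obtain $|u_n(t)|\le C+(B+\frac12)|\log t|$ for $t\le n$. For $t>n$, use this bound at the point $n$, together with
\[
0\le u_n(n)-u_n(t)=h(1)-h(t/n)\le|h(1)|+h^-(t/n).\qedhere
\]
\end{proof}

Section \ref{main} states the results and Section \ref{proofs} proves them. The appendix contains the counterexamples.

\section{Main Results}\label{main}

We begin with three examples in which \eqref{ent} can be evaluated exactly. The second theorem is the main result, and its proof uses only the two lemmata above. The third extends it to the $k$-th extremes.

\begin{thm}\label{examples}
Let $F$ be one of the following:
\begin{enumerate}
\item[(a)] the Pareto df $1-x^{-\alpha}$, $x\ge1$, with $a_n=n^{1/\alpha}$, $b_n=0$ and $G=\Phi_\alpha$;
\item[(b)] the uniform df on $(0,1)$, with $a_n=1/n$, $b_n=1$ and $G=\Psi_1$;
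\item[(c)] the standard exponential df, with $a_n=1$, $b_n=\log n$ and $G=\Lambda$.
\end{enumerate}
Then
\[
H(g_n)=1-\frac1n+\log c+q\Big(\sum_{j=1}^n\frac1j-\log n\Big).
\]
This sequence is increasing in {\rm(b)}, in {\rm(c)}, and in {\rm(a)} with $\alpha\ge1$. It is eventually decreasing in {\rm(a)} with $\alpha<1$.
\end{thm}

\begin{rem}
The formula in case (c) is due to Johnson (2024). The last assertion shows that the monotonicity in Theorem 2.1(a) of Ravi and Saeb (2014) requires $\alpha\ge1$.
\end{rem}

\begin{thm}\label{maxima}
Let $F\in\D(G)$, with norming constants as in \eqref{dom}, be absolutely continuous and log-concave; in particular, $f$ may be any pdf that is nonincreasing on $(l(F),\infty)$. Suppose that $f$ is bounded or, more generally, that $H(g_m)$ is finite for some $m$. Then
\[
\lim_{n\to\infty}H(g_n)=H(g).
\]
Moreover, $\lim_{n\to\infty}D(g_n\|g)=0$ in each of the following cases:
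\begin{enumerate}
\item[(a)] $G=\Phi_\alpha$, $l(F)>0$ and $b_n=0$;
\item[(b)] $G=\Psi_\alpha$ and $b_n=r(F)$;
\item[(c)] $G=\Lambda$.
\end{enumerate}
Further, if $g_{n+1}\le g_n$ on $\Real$ for all $n\ge N$, then $H(g_n)$ is nondecreasing, and in fact constant, for $n\ge N$.
\end{thm}

\begin{rem}
\begin{enumerate}
\item Finiteness of some $H(g_m)$ is clearly necessary for $H(g_n)\to H(g)$. It needs no checking if $f$ is nonincreasing with a finite value at $l(F)$, since $f$ is then bounded.
\item The centerings in (a) and (b) are always available (Resnick, 1987, Propositions 1.11 and 1.13). They are the ones used in the proof of Ravi and Saeb (2014).
\item The theorem applies to the three examples above. It also applies to the normal df, which is log-concave although its pdf is not monotone.
\item The last assertion is the monotonicity clause of Ravi and Saeb, read as in their proof. We include it for completeness, but its hypothesis is degenerate; see Appendix \ref{app}.
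\end{enumerate}
\end{rem}

\begin{thm}\label{kth}
Under the hypotheses of Theorem \ref{maxima}, $H(g_{k:n})\to H(g^{(k)})$ for every fixed $k\ge1$. In each of the cases {\rm(a)}, {\rm(b)} and {\rm(c)} of that theorem, also $D(g_{k:n}\|g^{(k)})\to0$.
\end{thm}

\section{Proofs}\label{proofs}

\begin{proof}[\textbf{Proof of Theorem \ref{examples}}]
In all three cases $-Q'(s)=ce^{-s}(1-e^{-s})^{-q}$ and $na_n=n^q$. The rv $-\log(1-e^{-T/n})$ is distributed as the maximum of $n$ independent standard exponential rvs, so its mean is $\sum_{j\le n}1/j$. The formula now follows from \eqref{ent}. It gives
\[
H(g_{n+1})-H(g_n)=\frac1{n(n+1)}-q\delta_n,\qquad \delta_n=\log\Big(1+\frac1n\Big)-\frac1{n+1}.
\]
Here $0<\delta_n<1/(2n(n+1))$ by the trapezoidal bound for $\int_n^{n+1}dx/x$, and $\delta_n\sim1/(2n^2)$. So the difference is positive if $q\le2$ and eventually negative if $q>2$.
\end{proof}

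\begin{proof}[\textbf{Proof of Theorem \ref{maxima}}]
\emph{Entropy.} By Lemma \ref{convex}, the function $h=\log(-Q')$ is nonincreasing, and
\[
\log v_n(t)=h(t/n)-\log(na_n)\longrightarrow\log v(t)=\log c-q\log t.
\]
In particular $q\ge0$. Since $h^-$ is nondecreasing, Lemma \ref{dyadic} gives
\begin{equation}\label{bound1}
|\log v_n(t)|\le C+(q+\tfrac12)|\log t|+h^-(t/m),\qquad n\ge m,\ t>0.
\end{equation}
By \eqref{ent}, finiteness of $H(g_m)$ means that $E|h(T/m)|<\infty$. If $f$ is bounded, the identity $f(Q(s))|Q'(s)|=e^{-s}$, valid almost everywhere, gives $h^-(s)\le C+s$, and any $m$ will do. In either case the right side of \eqref{bound1} is integrable against $e^{-t}$. Dominated convergence in \eqref{ent} yields $H(g_n)\to H(g)$.

\smallskip
\emph{Relative entropy.} In each of the three cases $y_n(t)$ lies in the open interval on which $g$ is positive and continuous, so $\log g(y_n(t))\to\log g(y(t))$. As
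\[
D(g_n\|g)=-H(g_n)-E\log g(y_n(T)),\qquad H(g)=-E\log g(y(T)),
\]
dominated convergence will give $D(g_n\|g)\to0$ once we show that
\begin{equation}\label{bound2}
|\log g(y_n(t))|\le C\,(t^{-1/2}+e^{t/3})\qquad\text{for all $t>0$ and all large $n$.}
\end{equation}
We bound separately each term of $-\log g$ in the table.

(a) Here $\log y_n(t)=\log Q(t/n)-\log a_n\to-\alpha^{-1}\log t$, and $\log Q\ge\log l(F)>-\infty$. Lemma \ref{dyadic}, applied to $\log Q$, gives $|\log y_n(t)|\le C(1+|\log t|)$. Hence $y_n(t)^{-\alpha}\le Ct^C$ for $t\ge1$, while $y_n(t)^{-\alpha}\le y_n(1)^{-\alpha}\le C$ for $t\le1$.

(b) Here $|y_n|=-y_n$ is positive, increasing and concave on $(0,\infty)$, so $|y_n(t)|/|y_n(1)|$ lies between $1$ and $t$. Since $|y_n(1)|\to1$, we get $\big|\log|y_n(t)|\big|\le C+|\log t|$ and $|y_n(t)|^\alpha\le C(1+t^\alpha)$.

(c) Here $q=1$, so \eqref{bound1} gives $v_n(t)\le Ct^{-3/2}$ for $t\le1$. Integrating over $[t,1]$, and using $y_n(t)\le y_n(1)$ for $t\ge1$, we get $y_n(t)\le C(1+t^{-1/2})$ for all $t>0$. On the other hand, $y_n$ lies above its tangent at $4$, and $v_n(4)\to1/4$. So for large $n$,
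\[
y_n(t)\ge y_n(4)-v_n(4)(t-4)\ge-C-t/3,
\]
and therefore $e^{-y_n(t)}\le Ce^{t/3}$.

This proves \eqref{bound2} in all cases.

\smallskip
\emph{Monotonicity.} If $g_{n+1}\le g_n$, the two pdfs agree almost everywhere, because both integrate to $1$. Hence $H(g_{n+1})=H(g_n)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{kth}}]
The normalized $k$-th extreme equals $y_n(T_n)$, where $T_n=-n\log F(X_{n-k+1:n})$ is $n$ times the $k$-th smallest of $n$ independent standard exponential rvs. The pdf of $T_n$ is
\[
p_n(t)=\binom{n-1}{k-1}(1-e^{-t/n})^{k-1}e^{-(n-k+1)t/n}\longrightarrow p(t)=\frac{t^{k-1}e^{-t}}{(k-1)!},
\]
and $p_n(t)\le t^{k-1}e^{-3t/4}\le Ce^{-t/2}$ for $n\ge4k$. Since $g_{k:n}(y_n)\,v_n=p_n$ almost everywhere and $g^{(k)}(y)\,v=p$,
\[
H(g_{k:n})=\int_0^\infty p_n(\log v_n-\log p_n)\,dt,\qquad H(g^{(k)})=\int_0^\infty p\,(\log v-\log p)\,dt.
\]
Now $|p_n\log p_n|\le C\sqrt{p_n}\le Ce^{-t/4}$. Also \eqref{bound1} holds with $2m$ in place of $m$, and its right side is then integrable against $e^{-t/2}$. Dominated convergence gives $H(g_{k:n})\to H(g^{(k)})$.

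The function $\log g^{(k)}-\log g$ is a constant plus a multiple of $\log|x|$ in cases (a) and (b), and a constant plus a multiple of $x$ in case (c). These terms were bounded in the preceding proof, so \eqref{bound2} holds with $g^{(k)}$ in place of $g$. Its right side is integrable against $e^{-t/2}$, whence
\[
D(g_{k:n}\|g^{(k)})=-H(g_{k:n})-\int_0^\infty p_n\log g^{(k)}(y_n)\,dt\longrightarrow0.\qedhere
\]
\end{proof}

\appendix
\section{On the hypotheses of Theorem \ref{maxima}}\label{app}

\emph{A nonincreasing pdf need not give a finite entropy.} Let $F_0$ be any of the three dfs in Theorem \ref{examples}, with pdf $f_0$ and $Q_0(s)=F_0^{-1}(e^{-s})$. Define a continuous function $Q$ by
\[
Q=Q_0\ \text{ on }(0,1],\qquad Q'(s)=Q_0'(s)\exp(e-e^{s^2})\ \text{ for }s>1,
\]
and let $F$ be the df with $F(Q(s))=e^{-s}$. It is absolutely continuous. For $s>1$ we have $f(Q(s))=f_0(Q_0(s))\exp(e^{s^2}-e)$, which increases with $s$, so $f$ is nonincreasing on $(l(F),\infty)$. Also $l(F)\ge l(F_0)$, and $F=F_0$ to the right of $Q_0(1)$, so $F$ satisfies \eqref{dom} with the same $G$, $a_n$ and $b_n$ as $F_0$. But $\log(-Q'(s))\le C-e^{s^2}$ for $s>1$, and $Ee^{T^2/n^2}=\infty$. By \eqref{ent}, $H(g_n)=-\infty$ for every $n$. This gives a counterexample for each of the three types.

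\smallskip
\emph{The centering matters for the relative entropy.} Relation \eqref{dom} remains true for the Pareto df with $b_n=2$, and for the uniform df with $b_n=1-n^{-2}$. In both cases $g_n$ puts positive mass on $\{g=0\}$, so $D(g_n\|g)=\infty$ for every $n$.

\smallskip
\emph{The monotonicity hypothesis is degenerate.} If $g_{n+1}\le g_n$ for all $n\ge N$, then $F^N(a_Nx+b_N)=G(x)$, so $F$ is itself max stable and its pdf is not nonincreasing. One might instead read the hypothesis as saying that, for large $n$, $g_n$ is nonincreasing in $x$ on its support. Then \eqref{dom} would make $G$ concave on $\{G>0\}$, which is false for all three laws.

\end{document}
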